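# The Exact Boundary of the Impossibility Theorem for Stereotype Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-making model can be audited against many real-valued stereotype predictors and under several notions of fairness, and these audits may conflict. Livni Navon, Reingold and Shen proved that multiaccuracy and equalized odds are incompatible when a stereotype is correlated with an unpredictable outcome. We replace this sufficient condition with an exact characterization. For arbitrary sets of stereotypes, any tolerance and any continuous concave measure of uncertainty, we determine how unpredictable the outcome can be if a fair predictor exists. We then show that the conflict does not always need both halves of equalized odds, and we find the sharp threshold beyond which equal opportunity alone contradicts multiaccuracy. When multiaccuracy also covers products of stereotypes, each balance condition deletes one within-class variance from Fisher's discriminant ratio, and the signal-to-noise ratio of the features must be at least the ratio that remains.

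## 1 Introduction

Two demands on a risk predictor recur in algorithmic fairness. Its average should be correct on the populations we care about, and people with the same outcome should receive similar scores across those populations. For two groups with different base rates, only a perfect predictor meets both (Kleinberg et al., 2016).

Livni Navon et al. (2025) carried this conflict over to *stereotype predictors*, which score how strongly a person is associated with a group. Their Theorem 5.7 assumes that no predictor has covariance above $0.9\,\mathrm{Var}(y)$ with the outcome $y$, and that a stereotype has covariance at least $\beta$ with $y$. It concludes that multiaccuracy and equalized odds cannot both hold with tolerance $\alpha<\beta/30$.

That theorem concerns one stereotype and needs balance among both positive and negative outcomes. A practitioner may have many stereotypes, and may ask only for equal opportunity, which is balance among the positives. Dropping one balance condition is in fact the usual way around the classical impossibility (Pleiss et al., 2017). Our goal is to find exactly where the impossibility begins for every such choice.

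### 1.1 Our Contributions

**An Exact Impossibility Theorem:** We allow three arbitrary sets of stereotypes, one for multiaccuracy and one for each outcome class. The largest unpredictability compatible with fairness equals the value of a loss minimization problem that involves only the stereotypes and the outcome (Theorem 4.2). The theorem also gives a necessary and sufficient condition for each individual distribution. One feasible solution of the problem recovers the earlier theorem. We show that the constant $1/30$ is optimal, so an improvement has to change the form of the statement (Corollary 4.3).

**A Guide to Choosing Balance Conditions:** We answer three questions in closed form.

- *Is equal opportunity alone enough for impossibility?* It is, beyond a threshold that we determine exactly (Theorem 5.1). Many weak stereotypes can create the conflict together (Lemma 5.2).

- *How much signal does each balance condition require?* We give a lower bound on the explained variance, in the form of a Fisher ratio, and show that it is sharp for equal opportunity (Theorem 5.3).

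- *Which requirements force perfect prediction?* We give an exact criterion for finitely valued stereotypes. The two balance conditions need not refer to the same stereotype (Lemma 5.4).

## 2 Related Work

**Impossibility Theorems** The classical results are due to Kleinberg et al. (2016) and Chouldechova (2017). Two recent works give linear quantitative versions for two groups. Elzayn & Goldin (2026) prove an identity relating miscalibration, imbalance and squared error for globally calibrated scores. Smola & Smola (2026, Theorem C.1) bound the absolute error of a score by its fairness violations. Like the theorem of Livni Navon et al. (2025), both involve the imbalance in each of the two outcome classes. We allow one class to be unconstrained, and our characterization is exact for every joint law of the stereotypes and the outcome.

**Relaxed Requirements** Pleiss et al. (2017) combine calibration with one error constraint by randomizing given predictors for two groups, subject to a feasibility condition on those predictors. Reich & Vijaykumar (2021) reconcile calibrated scores with equal error rates of a downstream classifier. Woodworth et al. (2017) relax equalized odds to a second-moment condition. We ask how informative the features must be for any fair predictor to exist.

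**Multiaccuracy and Duality** Our proofs borrow several ideas. Treating a difference of losses as a multiaccuracy test comes from loss outcome indistinguishability (Gopalan et al., 2023). The duality between entropies and losses is classical (Grünwald & Dawid, 2004). Our minimax step resembles the minimax proof of the hardcore lemma (Impagliazzo, 1995), whose links to multiaccuracy are studied by Trevisan et al. (2009) and Casacuberta et al. (2025). Optimizing over the information in the features follows Kamenica & Gentzkow (2011). Liang et al. (2021) use that viewpoint for fairness-accuracy frontiers.

## 3 Preliminaries

Let $(x,y)\sim\mathcal D$ with $y\in\{0,1\}$. Write $\mu=\mathbb E[y]\in(0,1)$, $v=\mu(1-\mu)$ and $p^*(x)=\mathbb E[y\mid x]$. We use $\mathbb E_b$ for expectation given $y=b$, and $t_+=\max\{t,0\}$.

Predictors $p$ and stereotype predictors $s$ are measurable maps $\mathcal X\to[0,1]$. Livni Navon et al. write $p_g$ for $s$ and relate it monotonically to a group $g$. Neither their impossibility theorem nor ours uses that relation. For a given $s$, put
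$$m_b=\mathbb E_b[s],\qquad \Delta=m_1-m_0,\qquad \sigma_b^2=\mathrm{Var}(s\mid y=b),\qquad d=\Delta/\sigma_0 .$$
Then $\mathrm{Cov}(y,s)=v\Delta$.

**Definition 3.1.** *A requirement is a triple $(S,S_0,S_1)$ of sets of stereotype predictors, where the constant $1$ is allowed. A predictor $p$ is $\alpha$-fair for it if*
$$|\mathbb E[s(y-p)]|\le\alpha\ \ \text{for } s\in S,\qquad |\mathrm{Cov}(p,s\mid y=b)|\le\alpha\ \ \text{for } b\in\{0,1\},\ s\in S_b .$$

Multiaccuracy with equalized odds is the requirement $(\{1,s\},\{s\},\{s\})$. Multiaccuracy with equal opportunity is $(\{1,s\},\emptyset,\{s\})$.

**Definition 3.2.** *For a continuous concave $H:[0,1]\to\mathbb R$, the unpredictability of $\mathcal D$ is $U_H(\mathcal D)=\mathbb E[H(p^*)]$.*

Two choices of $H$ matter most.

- Let $\delta=1-\max_{p'}\mathrm{Cov}(y,p')/v$, with the maximum over all predictors. This is the overlap of the two class-conditional laws of $x$, that is, one minus their total variation distance. The maximum covariance is $\mathbb E(p^*-\mu)_+$, so $U_H=v\delta$ for $H(q)=\min\{(1-\mu)q,\mu(1-q)\}$. The hypothesis of Livni Navon et al. is $\delta\ge 1/10$.
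- Let $R^2=\mathrm{Var}(p^*)/v$. Then $U_H=v(1-R^2)$ for $H(q)=q(1-q)$. Taking $p'=p^*$ shows that $\delta\le1-R^2$.

Each $H$ defines a convex, 1-Lipschitz function $\psi$ on $\mathbb R$ and a loss $\ell$:
$$\psi(\theta)=\max_{q\in[0,1]}\{q\theta+H(q)\},\qquad \ell(y,\theta)=\psi(\theta)-y\theta .$$
By Fenchel duality,
$$H(q)=\inf_{\theta\in\mathbb R}\{\psi(\theta)-q\theta\}\qquad\text{for } q\in[0,1].\tag{1}$$

## 4 Certificates of Impossibility: An Exact Characterization

Fix a requirement. Let $z=z(x)$ be any summary of the features that determines all the stereotypes in it, for example the vector of their values. Let $P$ be the law of $(z,y)$. An *extension* of $P$ is a distribution, on any feature space, with a summary $z$ such that $(z,y)\sim P$. Thus $P$ describes what an auditor sees, and the extensions describe what else the features might reveal.

The main idea is to consider a pair of scores $F_0,F_1$, where the true outcome selects which one is charged. Such a rule cannot be implemented, since it looks at $y$. However, if the two scores differ only along balanced stereotypes, a fair predictor can make the selection in place of $y$ at a controlled cost.

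**Definition 4.1** (Certificate). *A certificate consists of a bounded measurable function $h$ of $z$ and three finite linear combinations*
$$a=\sum_{s\in S}w_s\,s,\qquad h_b=\sum_{s\in S_b}w_{b,s}\,(s-\mathbb E_b[s])\quad(b=0,1).$$
*Put $F_b=h-h_b$ and $G=h_0+\psi(F_0)-\psi(F_1)-a$. The value and the weight of the certificate are*
$$\mathrm{val}=\mathbb E\big[\ell(y,F_y)+((2y-1)G)_+\big],\qquad W=\|w\|_1+(1-\mu)\|w_0\|_1+\mu\|w_1\|_1 .$$
*Let $\Lambda_H(\alpha)=\inf\{\mathrm{val}+\alpha W\}$ over all certificates.*

For a given requirement and $H$, the function $\Lambda_H$ depends only on $P$.

**Theorem 4.2** (Exact Impossibility Theorem). *For every requirement, every $P$, every $H$ as in Definition 3.2 and every $\alpha\ge0$:*

1. *If an extension $\mathcal D$ of $P$ has $U_H(\mathcal D)>\Lambda_H(\alpha)$, then no predictor is $\alpha$-fair on $\mathcal D$.*
2. *Some extension $\mathcal D$ of $P$ has $U_H(\mathcal D)=\Lambda_H(\alpha)$ and admits an $\alpha$-fair predictor.*
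3. *If $z=x$ and $H$ is strictly concave, then $\mathcal D$ admits an $\alpha$-fair predictor if and only if $U_H(\mathcal D)\le\Lambda_H(\alpha)$.*

By item 2, no impossibility theorem whose hypotheses are the law $P$ and a lower bound on $U_H$ can improve on item 1. By item 3, every incompatibility among these notions, on every distribution, has a certificate. The proofs for this section appear in Appendix A.

**Corollary 4.3.** *Suppose $\mathrm{Cov}(y,s)\ge\beta>0$ and $p$ is $\alpha$-fair for $(\{1,s\},\{s\},\{s\})$. Then*
$$\alpha\ \ge\ \beta\cdot\max\left\{\frac{\delta}{2+\mathbb E[s]},\ \frac{1-R^2}{6}\right\}.$$
*Of the balance conditions, only the upper bounds $\mathrm{Cov}(p,s\mid y=b)\le\alpha$ are needed. For each $\delta\in(0,1/2]$, the constant $3$ in the consequence $\alpha\ge\beta\delta/3$ is optimal.*

For $\delta\ge1/10$, the first term gives Theorem 5.7 of Livni Navon et al. (2025). The second term is a counterpart for stereotypes of the recent two-group bounds, and it can be larger by an unbounded factor. For instance, if $p^*\in\{0,1/2\}$ and the outcome is rare, then $\delta=\mu/(1-\mu)$ is small while $1-R^2>1/2$.

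## 5 A Guide to Choosing Balance Conditions

We now turn to requirements that the earlier theorem does not cover. All proofs appear in Appendix B.

### 5.1 Is Equal Opportunity Alone Enough for Impossibility?

We keep the multiaccuracy condition and the measure of unpredictability of Livni Navon et al., and delete the balance condition for $y=0$.

**Theorem 5.1.** *Suppose $\mathrm{Cov}(y,s)\ge\beta>0$. No predictor is $\alpha$-fair for $(\{1,s\},\emptyset,\{s\})$ if*
$$\alpha<\frac{\beta}{6}\left(\delta-\frac{1}{\mu(1+d^2)}\right).$$
*The threshold on $\delta$ is sharp. For every $\mu\in(0,1)$ and $d\in(0,\infty)$, the supremum of $\delta$ over instances with these parameters that admit a $0$-fair predictor is $\min\{1,\,1/(\mu(1+d^2))\}$.*

A single stereotype must therefore be fairly strong for this bound to apply. Weak stereotypes, however, accumulate.

**Lemma 5.2.** *Let $s_1,\dots,s_k$ be independent given $y=0$, with $\mathrm{Cov}(y,s_i)\ge\beta>0$ for all $i$. Suppose $\delta\ge\delta_0>0$, and put $\kappa=\ln(2/(\mu\delta_0))$. If $k\ge\kappa v^2/(2\beta^2)$ and $\alpha<\beta\delta_0/(12\kappa)$, then no predictor is $\alpha$-fair for $(\{1,s_1,\dots,s_k\},\emptyset,\{s_1,\dots,s_k\})$.*

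For $\mu=1/2$ and $\delta\ge1/10$, this rules out equal opportunity with multiaccuracy for all $\alpha<\beta/443$. The hypotheses can hold with arbitrarily weak stereotypes. Let $x$ consist of $k=\lceil 2/\Delta^2\rceil$ bits that are independent given $y$, with means $(1\pm\Delta)/2$ in the two classes, and use the bits as stereotypes. Majority vote is the optimal test. As $\Delta\to0$, the central limit theorem gives $\delta\to2\Pr[N(0,1)>\sqrt2]>0.15$.

> Replacing equalized odds by equal opportunity does not always restore compatibility with multiaccuracy. What matters is the joint strength of all the stereotypes being audited.

### 5.2 How Much Signal Does Each Balance Condition Require?

Suppose now that multiaccuracy also covers products of two stereotypes. For groups these are the pairwise intersections, and for disjoint groups nothing is added.

Let $S=\{1\}\cup\{s_i\}_{i\le k}\cup\{s_is_j\}_{i,j\le k}$ and $S_0,S_1\subseteq\{s_1,\dots,s_k\}$. For a linear combination $f$ of the $s_i$, define
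$$\Delta_f=\mathbb E_1[f]-\mathbb E_0[f],\qquad \tau_b^2=\min_{f'\in\mathrm{span}(S_b)}\mathrm{Var}(f-f'\mid y=b),\qquad V_f=\mu\tau_1^2+(1-\mu)\tau_0^2 .$$
Thus $V_f$ is the within-class variance of $f$ that the balanced stereotypes leave unexplained.

**Theorem 5.3.** *Consider the requirement above.*

1. *If an $\alpha$-fair predictor exists, then every $f$ with $\Delta_f\ne0$ satisfies*
$$1-R^2\le\frac{V_f}{V_f+v\Delta_f^2}+C_f\,\alpha,$$
*where $C_f$ depends only on the coefficients of $f$, on $\mu$, and on the class-conditional means and covariances of the stereotypes.*
2. *Let $\Delta,\sigma_0>0$ and $r=\mu d^2/(1+\mu d^2)$. No predictor is $\alpha$-fair for $(\{1,s,s^2\},\emptyset,\{s\})$ if*
$$\alpha<\frac{\mathrm{Cov}(y,s)}{6+2/\sigma_0}\left(1-\frac{R^2}{r}\right).$$
3. *The threshold $r$ is sharp. For every $\mu\in(0,1)$ and $d\in(0,\infty)$, some instance with a binary $s$ has $R^2=r$ and admits a $0$-fair predictor for the requirement in item 2.*

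For one stereotype with $\Delta\neq0$ and $\alpha=0$, item 1 gives the following lower bounds on the signal-to-noise ratio $R^2/(1-R^2)$.

| Balance required | Lower bound |
|---|---|
| None | $v\Delta^2\big/\big(\mu\sigma_1^2+(1-\mu)\sigma_0^2\big)$ |
| For $y=1$ (equal opportunity) | $v\Delta^2\big/\big((1-\mu)\sigma_0^2\big)$ |
| For $y=0$ | $v\Delta^2\big/\big(\mu\sigma_1^2\big)$ |
| For both (equalized odds) | $\infty$ |

The first row is the discriminant ratio of Fisher (1936), and it holds without any fairness condition. When $\sigma_0=\sigma_1$, equal opportunity multiplies it by $1/(1-\mu)$, however weak the stereotype is.

As an example, take two equally large groups that repay loans at rates $0.95$ and $0.85$. Group membership explains $1/36\approx2.8\%$ of the variance of the outcome. Exact multiaccuracy and equal opportunity are incompatible unless the features explain at least $10/37\approx27\%$.

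The test $s^2$ cannot be dropped from item 2. When $\mu(1+d^2)\le1$, Theorem 5.1 gives fair instances with $\delta\to1$, and hence $R^2\to0$.

> Each balance condition removes one class from the denominator of the Fisher ratio. When the variances are comparable, balancing the more common outcome demands more signal.

### 5.3 Which Requirements Force Perfect Prediction?

**Lemma 5.4.** *Suppose that $z$ takes finitely many values, each with positive probability under both outcomes, and that $S\supseteq\{1\}\cup S_0\cup S_1$. The following are equivalent.*

1. *In every extension of $P$ that admits a $0$-fair predictor, $y$ is almost surely a function of $x$.*
2. *No probability distribution $Q$ on the values of $z$ satisfies $\mathbb E_Q[s]=\mathbb E_b[s]$ for all $b\in\{0,1\}$ and $s\in S_b$.*

The classical theorem is the case where one stereotype with $m_0\ne m_1$ lies in both sets. For a different case, take nested groups $A\subseteq B$ with $\Pr[A\mid y=1]>\Pr[B\mid y=0]$. No $Q$ has $Q(A)>Q(B)$. So under multiaccuracy, balancing the positives with respect to $A$ and the negatives with respect to $B$ already forces perfect prediction.

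> Assigning different stereotypes to the two outcome classes can leave the full impossibility in place. A linear feasibility test decides whether it does.

## 6 Conclusion

Each combination of multiaccuracy and balance conditions demands a definite amount of information about the outcome, and Theorem 4.2 identifies that amount. Equalized odds with respect to a correlated stereotype is the extreme case, in which exact fairness requires a deterministic outcome.

**Limitations and Future Work** The hypotheses $\delta\ge1/10$ and $\mathrm{Cov}(y,s)>0$ alone do not rule out equal opportunity, as our sharpness examples show. The thresholds in Theorems 5.1 and 5.3 are sharp in terms of $\mu$ and $d$, but we have not optimized the constants multiplying $\alpha$ there. As in earlier work, unpredictability is an assumption about $p^*$ that samples alone cannot generally verify. Finite-sample estimation of $\Lambda_H$ remains open.

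## A Proofs for the Exact Characterization

### A.1 Replacing the Outcome by a Fair Predictor

For a certificate and a predictor $p$, define
$$T(p)=\mathbb E[a(y-p)]+(1-\mu)\mathrm{Cov}(p,h_0\mid y=0)+\mu\,\mathrm{Cov}(p,h_1\mid y=1).$$
If $p$ is $\alpha$-fair, then $T(p)\le\alpha W$. Since $\mathbb E_b[h_b]=0$, we also have $T(p)=\mathbb E[a(y-p)+p\,h_y]$.

**Claim A.1.** *Let $\psi:\mathbb R\to\mathbb R$ be any continuous function, and define $\ell$ and $G$ from it as before. Every predictor $p$ satisfies*
$$\mathbb E[p\,\ell(y,F_1)+(1-p)\ell(y,F_0)]=\mathbb E[\ell(y,F_y)+(y-p)G]+T(p).$$

*Proof.* The definition of $G$ and the equality $F_1-F_0=h_0-h_1$ give
$$\ell(0,F_1)-\ell(0,F_0)=h_0-a-G,\qquad \ell(1,F_0)-\ell(1,F_1)=G+a-h_1.\tag{2}$$
Checking $y=0$ and $y=1$ separately, we obtain
$$p\,\ell(y,F_1)+(1-p)\ell(y,F_0)-\ell(y,F_y)=(y-p)(G+a)+p\,h_y-y\,h_1 .$$
Take expectations and use $\mathbb E[y\,h_1]=0$. ∎

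**Claim A.2.** *If a certificate has $a=h_0+(F_0^2-F_1^2)/2$, then every predictor $p$ satisfies*
$$v(1-R^2)\le\mathbb E[(y-F_y)^2]+2T(p).$$

*Proof.* Apply Claim A.1 with $\psi(\theta)=\theta^2/2$. Then $G=0$ and $(y-\theta)^2=2\ell(y,\theta)+y$. Hence the right side above equals $\mathbb E[p(y-F_1)^2+(1-p)(y-F_0)^2]$. Given $x$, each of the two squares has expectation at least $p^*(1-p^*)$. ∎

### A.2 Proof of Theorem 4.2

We use the following case of the minimax theorem of Fan (1953). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $C$ be a convex set. If $\mathcal L:K\times C\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_K\inf_C\mathcal L=\inf_C\max_K\mathcal L$.

We also need a property of the loss defined by $H$.

**Claim A.3.** *If $\ell(0,\theta)\le t_0$ and $\ell(1,\theta)\le t_1$, then both inequalities remain true with $t_0-t_1$ in place of $\theta$.*

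*Proof.* By (1), $H(q)\le(1-q)t_0+qt_1$ for all $q\in[0,1]$. Hence $\psi(t_0-t_1)\le t_0$, which is the first inequality. Subtracting $t_0-t_1$ gives the second. ∎

*Proof of item 1.* Let $p$ be $\alpha$-fair, and fix a certificate. By (1), $\mathbb E[\ell(y,F_b)\mid x]\ge H(p^*)$ for both $b$. So the left side of Claim A.1 is at least $U_H(\mathcal D)$. Also,
$$(y-p)G=|y-p|\,(2y-1)G\le((2y-1)G)_+ .$$
So the right side is at most $\mathrm{val}+\alpha W$. Taking the infimum gives $U_H(\mathcal D)\le\Lambda_H(\alpha)$. ∎

*Proof of item 2.* The plan is to optimize over extensions that add one bit to $z$, and then to turn each dual solution into a certificate.

**One-bit extensions.** Let $P_b$ be the law of $z$ given $y=b$, and let
$$K=\{(u_0,u_1)\in L^2(P_0)\times L^2(P_1):0\le u_0,u_1\le1\}.$$
This set is convex and weakly compact. For $u\in K$, draw $(z,y)\sim P$. Set $\hat y=1-y$ with probability $u_y(z)$, and $\hat y=y$ otherwise. Let $\mathcal D_u$ be the extension with $x=(z,\hat y)$. The predictor $\hat y$ satisfies
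$$T(\hat y)=\mu\,\mathbb E_1[u_1(a-h_1)]+(1-\mu)\,\mathbb E_0[u_0(h_0-a)].\tag{3}$$

Let $C$ consist of all pairs $\theta=(\theta_0,\theta_1)$ of bounded measurable functions of $z$, together with all finitely supported coefficients $\mathbf w=(w,w_0,w_1)$. Define
$$\mathcal L(u;\theta,\mathbf w)=\mathbb E[\ell(y,\theta_{\hat y}(z))]-T(\hat y)+\alpha W .$$
This function is affine and weakly continuous in $u$, and convex in $(\theta,\mathbf w)$. So the minimax theorem applies.

**The max-inf side.** Fix $u$. We claim that the infimum over $\theta$ of the first term is $U_H(\mathcal D_u)$. It is at least this by (1). For the reverse inequality, enumerate the rationals, and at each $x$ choose the first minimizer of $\psi(t)-p^*(x)t$ among the first $n$ of them. This choice is bounded and measurable. Its conditional loss decreases to $H(p^*(x))$ as $n\to\infty$, so bounded convergence proves the claim.

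The infimum over $\mathbf w$ of $\alpha W-T(\hat y)$ is $0$ if $\hat y$ is $\alpha$-fair. Otherwise it is $-\infty$, as we can scale the coefficient of a violated constraint. The choice $u=0$ is fair. Hence
$$\max_K\inf_C\mathcal L=\max\{U_H(\mathcal D_u):\hat y\text{ is }\alpha\text{-fair on }\mathcal D_u\}.\tag{4}$$

**The inf-max side.** Fix $(\theta,\mathbf w)$. By (3), maximizing pointwise over $u$ gives $\max_K\mathcal L=\mathbb E[c_y]+\alpha W$, where
$$c_0=\max\{\ell(0,\theta_0),\ \ell(0,\theta_1)+a-h_0\},\qquad c_1=\max\{\ell(1,\theta_1),\ \ell(1,\theta_0)-a+h_1\}.$$
These are bounded functions of $z$, and at every $z$,
$$\begin{aligned}\ell(0,\theta_0)&\le c_0, & \ell(1,\theta_0)&\le c_1+a-h_1,\\ \ell(0,\theta_1)&\le c_0-a+h_0,\quad & \ell(1,\theta_1)&\le c_1.\end{aligned}\tag{5}$$
Take the certificate with coefficients $\mathbf w$ and $h=c_0-c_1-a+h_0+h_1$. It has
$$F_0=c_0-(c_1+a-h_1),\qquad F_1=(c_0-a+h_0)-c_1 .$$
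Claim A.3, applied to each row, shows that (5) holds with $F_b$ in place of $\theta_b$. By (2),
$$\begin{aligned}\ell(0,F_0)+(-G)_+&=\max\{\ell(0,F_0),\ \ell(0,F_1)+a-h_0\}\le c_0,\\ \ell(1,F_1)+G_+&=\max\{\ell(1,F_1),\ \ell(1,F_0)-a+h_1\}\le c_1.\end{aligned}$$
Therefore $\mathrm{val}\le\mathbb E[c_y]$, and $\inf_C\max_K\mathcal L\ge\Lambda_H(\alpha)$.

By the minimax theorem, the maximum in (4) is at least $\Lambda_H(\alpha)$. By item 1, it is equal to it. ∎

*Proof of item 3.* One direction is item 1. For the other, suppose $U_H(\mathcal D)\le\Lambda_H(\alpha)$, and take a maximizer $u$ in (4) with $z=x$. Jensen's inequality gives
$$\Lambda_H(\alpha)=\mathbb E\big[H(\mathbb E[y\mid x,\hat y])\big]\le\mathbb E[H(p^*(x))]\le\Lambda_H(\alpha).$$
Strict concavity forces $\mathbb E[y\mid x,\hat y]=p^*(x)$ almost surely. So $y$ and $\hat y$ are independent given $x$, and $p(x)=\mathbb E[\hat y\mid x]$ equals $\mathbb E[\hat y\mid x,y]$. Replacing $\hat y$ by $p$ thus leaves every quantity in Definition 3.1 unchanged, and $p$ is $\alpha$-fair on $\mathcal D$. ∎

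### A.3 Proof of Corollary 4.3

**The bounds.** Both certificates use $h_b=(s-m_b)/\Delta$, so $h_0-h_1=1$. The coefficients $1/\Delta$ are positive, so upper bounds on the two covariances suffice for $T(p)\le\alpha W$.

For $H(q)=\min\{(1-\mu)q,\mu(1-q)\}$, we have $\psi(\theta)=\max\{0,\mu\theta+v,\theta\}$. Take $h=h_1+\mu$ and $a=h_0-\mu=(s-\mathbb E[s])/\Delta$. Then $F_1=\mu$, $F_0=\mu-1$, $\ell(y,F_y)=0$ and $G=0$. The value is $0$ and the weight is $(2+\mathbb E[s])/\Delta$. The proof of item 1 gives $v\delta\le\alpha(2+\mathbb E[s])/\Delta$, which is the first bound.

Next take $h=h_0$, so that $F_b=b$. Take $a=h_0-\frac12=\big(s-\frac{m_0+m_1}{2}\big)/\Delta$. Then $W\le3/\Delta$, and Claim A.2 gives $v(1-R^2)\le6\alpha/\Delta$.

**Optimality.** Let $\mu=1/2$, and let $z=s$ be binary with $m_1=1-\epsilon$ and $m_0=1-2\epsilon$, where $0<\epsilon\le1/3$. The laws $P_0,P_1$ are within a factor $2$ of each other. Given a target $\delta\in(0,1/2]$, put
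$$\alpha=\frac{\delta\Delta}{4(2+\mathbb E[s])},\qquad M_1=\frac{(2+m_0)\alpha}{\Delta},\qquad M_0=\frac{(2+m_1)\alpha}{\Delta}.$$
Then $M_0+M_1=\delta/2$. Since $\alpha/(2M_b)\le\Delta/4$, there are mixtures $Q_1,Q_0$ of $P_0$ and $P_1$ with respective means $m_1-\alpha/(2M_1)$ and $m_0+\alpha/(2M_0)$. Pointwise,
$$M_0Q_0+M_1Q_1\le\delta\min\{P_0,P_1\}\le\tfrac12\min\{P_0,P_1\}.\tag{6}$$
We can therefore choose $u$ so that the false negatives of $\hat y$ have measure $M_1Q_1$ and its false positives have measure $M_0Q_0$.

By (6), the errors make up at most half of each cell $(z,\hat y)$. So the overlap of $\mathcal D_u$ is $2(M_0+M_1)=\delta$. Both conditional covariances of $\hat y$ with $s$ equal $\alpha$. Moreover,
$$\mathbb E[y-\hat y]=M_1-M_0=-\alpha,\qquad \mathbb E[s(y-\hat y)]=M_1m_1-M_0m_0-\alpha=\alpha .$$
Thus $\hat y$ is $\alpha$-fair with $\alpha=\delta\,\mathrm{Cov}(y,s)/(2+\mathbb E[s])$. Finally, $\mathbb E[s]\to1$ as $\epsilon\to0$. ∎

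## B Proofs for Choosing Balance Conditions

### B.1 Equal Opportunity Alone

**Claim B.1.** *If $p$ is $\alpha$-fair for $(\{1,s\},\emptyset,\{s\})$, then for every $\lambda>0$,*
$$\delta\le\frac{\mathbb E_0[(1+\lambda(s-m_1))_+]}{\mu}+\frac{3\alpha\max\{1,\lambda\}}{v}.$$

*Proof.* The definition of $\delta$ gives
$$v\delta\le v-\mathrm{Cov}(y,p)=\mathbb E[(1-y)p]+(1-\mu)\mathbb E[y-p].$$
Since $\mathbb E[y(s-m_1)]=0$, we have
$$\mathbb E[(1-y)p(m_1-s)]=\mathbb E[(y-p)(s-m_1)]+\mu\,\mathrm{Cov}(p,s\mid y=1).$$
Combine these with the pointwise inequality $p\le\lambda p(m_1-s)+(1+\lambda(s-m_1))_+$. This yields
$$\begin{aligned}v\delta\le{}&(1-\mu)\mathbb E_0[(1+\lambda(s-m_1))_+]+\lambda\mathbb E[s(y-p)]\\&+\lambda\mu\,\mathrm{Cov}(p,s\mid y=1)+(1-\mu-\lambda m_1)\mathbb E[y-p].\end{aligned}$$
Each of the last three terms is at most $\alpha\max\{1,\lambda\}$. Divide by $v$. ∎

*Proof of Theorem 5.1.* We bound the expectation in Claim B.1 by the two-moment argument of Scarf (1958). Put
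$$\rho=\frac{\sigma_0^2}{\sigma_0^2+\Delta^2}=\frac1{1+d^2},\qquad \lambda=\frac{2\Delta}{\sigma_0^2+\Delta^2},\qquad X=1+\lambda(s-m_1).$$
Then $\mathbb E_0[X]=2\rho-1$ and $\mathbb E_0[X^2]=1$. Hence $\mathbb E_0[X_+]=\frac12(\mathbb E_0|X|+\mathbb E_0[X])\le\rho$. Also $\max\{1,\lambda\}\le2/\Delta$. If an $\alpha$-fair predictor exists, Claim B.1 gives $\delta\le\rho/\mu+6\alpha/\beta$. This proves the impossibility and the upper bound on the supremum.

For sharpness, fix $\mu$ and $d$, and let $\epsilon\in(0,1)$ and $\eta=\min\{(1-\mu)\rho/\mu,\,1-\rho\}$. Let $x=s$ have the following conditional laws.

| | $s=0$ | $s=\epsilon$ | $s=1$ |
|---|---|---|---|
| $y=0$ | $1-\rho$ | $\rho$ | $0$ |
| $y=1$ | $\eta(1-\epsilon)$ | $1-\eta$ | $\eta\epsilon$ |

Here $m_1=\epsilon$, $\Delta=(1-\rho)\epsilon$ and $\sigma_0^2=\rho(1-\rho)\epsilon^2$, so $\Delta/\sigma_0=d$. The choice of $\eta$ ensures $\Pr[s=\epsilon]\ge\mu$. Thus
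$$p=\frac{\mu\,\mathbf 1[s=\epsilon]}{\Pr[s=\epsilon]}$$
is a predictor. It has $\mathbb E[p]=\mu$ and $p\cdot(s-m_1)=0$ everywhere, so it is $0$-fair. The overlap of the two rows is $\delta=\rho+\eta(1-\epsilon)$, which tends to $\min\{\rho/\mu,1\}$ as $\epsilon\to0$. ∎

*Proof of Lemma 5.2.* Let $s$ be the average of the $s_i$. Its gap satisfies $\Delta\ge\beta/v$, so $k\Delta^2\ge\kappa/2$. By linearity, an $\alpha$-fair predictor is also $\alpha$-fair for $(\{1,s\},\emptyset,\{s\})$.

Take $\lambda=2\kappa/\Delta$, which exceeds $1$ because $\kappa>\ln2$. Hoeffding's lemma states that $\mathbb E[e^{t(\xi-\mathbb E\xi)}]\le e^{t^2/8}$ for a random variable $\xi\in[0,1]$ (Hoeffding, 1963). Together with $(1+t)_+\le e^t$ and independence, it gives
$$\mathbb E_0[(1+\lambda(s-m_1))_+]\le\exp\left(-\lambda\Delta+\frac{\lambda^2}{8k}\right)\le e^{-\kappa}=\frac{\mu\delta_0}{2}.$$
Claim B.1 now gives $\delta_0\le\delta_0/2+6\alpha\kappa/\beta$, that is, $\alpha\ge\beta\delta_0/(12\kappa)$. ∎

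### B.2 Proof of Theorem 5.3

*Item 1.* Rescale $f$ so that $\Delta_f=1$, and put $r=v/(V_f+v)$. Let $f_b\in\mathrm{span}(S_b)$ attain $\tau_b^2$, using the minimum-norm regression coefficients. Define
$$h=\mu+r(f-\mathbb E[f]),\qquad h_b=r(f_b-\mathbb E_b[f_b]).$$
Given $y=b$, the score $F_b=h-h_b$ has mean $\mu+r(b-\mu)$ and variance $r^2\tau_b^2$. Therefore
$$\mathbb E[(y-F_y)^2]=(1-r)^2v+r^2V_f=v(1-r).$$
The function $a=h_0+(F_0^2-F_1^2)/2$ is a polynomial of degree at most two in the stereotypes, so it lies in the span of $S$. Claim A.2 gives
$$1-R^2\le1-r+2\alpha W/v.\tag{7}$$
All coefficients are determined by $f$, $\mu$ and the conditional means and covariances. This proves item 1 with $C_f=2W/v$.

*Item 2.* Take $f=s/\Delta$, $f_1=f$ and $f_0=0$. Then $V_f=(1-\mu)/d^2$, so $r=\mu d^2/(1+\mu d^2)$. Put $\lambda=r/\Delta$ and $t=\mu+r(1-\mu)\in[0,1]$. We have $h_0=0$, $h_1=\lambda(s-m_1)$, $F_1=t$ and $F_0=t+h_1$. Hence
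$$a=t\lambda(s-m_1)+\tfrac12\lambda^2(s-m_1)^2,\qquad W\le3\lambda+2\lambda^2 .$$
Multiplying (7) by $v/\lambda$ and rearranging gives $v\Delta(1-R^2/r)\le\alpha(6+4\lambda)$. Finally,
$$\lambda=\frac{\mu\Delta}{\sigma_0^2+\mu\Delta^2}\le\frac{1}{2\sigma_0}.$$

*Item 3.* Let $z=s$ be binary, and define
$$L(1)=\frac1\mu+d^2>1,\qquad L(0)=1-\frac{d^2}{L(1)-1}\in(0,1).$$
Choose $P_0$ so that $\mathbb E_0[L]=1$, and let $P_1=L\cdot P_0$. Then $\mathrm{Var}(L\mid y=0)=(L(1)-1)(1-L(0))=d^2$. Since $L$ is an increasing affine function of $s$, we get $\Delta=\mathrm{Cov}(L,s\mid y=0)=d\sigma_0$, as required.

Put $A=1/(1+\mu d^2)=1-r$. Consider $\mathcal D_u$ with $u_1=(1-\mu)A$ and $u_0=\mu AL$, both of which lie in $[0,1]$. The false negatives and the false positives both have measure $vA\cdot P_1$, so $\hat y$ is exactly multiaccurate for every function of $s$. Since $u_1$ is constant, $\hat y$ satisfies equal opportunity exactly.

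At each value of $s$, the events $\hat y=b$ and $y=b$ have equal mass. So $p^*=1-u_1$ when $\hat y=1$, and $p^*=u_0$ when $\hat y=0$. It follows that
$$\begin{aligned}v(1-R^2)&=\mu\,u_1(1-u_1)+(1-\mu)\,\mathbb E_0[u_0(1-u_0)]\\&=vA\big(2-(1-\mu)A-\mu A(1+d^2)\big)=vA .\end{aligned}$$
Hence $R^2=r$. ∎

### B.3 Proof of Lemma 5.4

Suppose that $p$ is $0$-fair on an extension in which $y$ is not almost surely a function of $x$. Then $\mathbb E|y-p|>0$. Since $\mathbb E[y-p]=0$, the weights $y(1-p)$ and $(1-y)p$ have the same positive expectation. Let $Q$ and $Q'$ be the laws of $z$ under these two weights, after normalization.

Balance gives $\mathbb E_Q[s]=\mathbb E_1[s]$ for $s\in S_1$, and $\mathbb E_{Q'}[s]=\mathbb E_0[s]$ for $s\in S_0$. The two weights differ by $y-p$, so multiaccuracy gives $\mathbb E_Q[s]=\mathbb E_{Q'}[s]$ for all $s\in S$. Thus $Q$ satisfies all the equations in item 2.

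Conversely, suppose such a $Q$ exists. For small $\epsilon>0$, the measure $\epsilon Q$ is strictly below both $\mu P_1$ and $(1-\mu)P_0$ at every value of $z$. Choose $u$ so that the false negatives and the false positives of $\hat y$ both have measure $\epsilon Q$. Equality of these measures gives exact multiaccuracy, and the equations for $Q$ give exact balance. Every cell $(z,\hat y)$ with $Q(z)>0$ contains both outcomes with positive probability. So $y$ is not a function of the features of $\mathcal D_u$. ∎
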